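\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ma}{\mathbf{M}_\alpha}
\newcommand{\R}{\mathbb{R}}

\title[Loads and common sources of optimal multi-paths]{Loads and common sources of optimal transport multi-paths with a single target}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49Q22}
\keywords{branched transportation, transport multi-path, capacity constraint, number of components, common source}

\begin{document}

\begin{abstract}
In ramified transportation with capacity $c$, Xia and Sun showed that fewer than $2\|\mu\|/c+1$ components suffice to transport a measure $\mu$ optimally, and they restricted how these components can share sources. This article determines how far these results can be improved for finitely many sources and a single target, for every exponent $0<\alpha<1$ and every dimension $m\ge2$. We characterize the loads and the patterns of common sources of unique optimal multi-paths. As a consequence, the best bound for $\|\mu\|>c$ is $\lceil 2\|\mu\|/c\rceil-1$, and it is attained in the plane. For integer masses and a fixed integer capacity, the factor $2$ drops to $3/2$, up to an additive term depending on the capacity, and no smaller factor works for all capacities. Exceeding $\|\mu\|/c$ by a fixed factor requires the ratio of the largest to the smallest source--target distance to be exponential in the number of components. For factors below $3/2$, an exponential ratio suffices.
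\end{abstract}

\maketitle

\section{Introduction}

Ramified, or branched, optimal transportation models networks in which mass is cheaper to move in bulk. It goes back to Gilbert \cite{gilbert}, and was developed for general measures by Xia \cite{xia} and by Maddalena, Morel and Solimini \cite{mms}; see also the book \cite{book}. A transport path from $\mu^-$ to $\mu^+$ in $\R^m$ is a rectifiable $1$-current with boundary $\mu^+-\mu^-$. When it is a directed graph $T$ with edge weights $w(e)$, its cost is
\begin{equation}\label{eq:cost}
\Ma(T)=\sum_e w(e)^\alpha\,\mathcal H^1(e),\qquad 0<\alpha<1.
\end{equation}

Xia and Sun \cite{xs} added a capacity $c>0$ to this model. A \emph{transport multi-path} is a finite or countable family of transport paths $T_k$ from $\mu_k^-$ to $\mu_k^+$ such that
\[
\sum_k\mu_k^\pm=\mu^\pm,\qquad 0<\|\mu_k^-\|=\|\mu_k^+\|\le c.
\]
Its cost is $\sum_k\Ma(T_k)$. We call $L_k=\|\mu_k^-\|$ the \emph{load} of the component $T_k$, and say that $T_k$ is \emph{saturated} if $L_k=c$. Xia and Sun proved that fewer than $2\|\mu^-\|/c+1$ components suffice \cite[Lemma 3.2, Theorem 3.3]{xs}. For an optimal multi-path between atomic measures with $N_2$ targets, they showed that all but $N_2-1$ components are compatible with a transport map \cite[Theorem 4.3]{xs}. For a single target, they showed that two components have at most one common source, and that they have none if both are unsaturated \cite[Theorem 4.4, Proposition 5.1]{xs}.

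With many targets, distant source--target pairs are an obvious way to leave capacity unused. With a single target, all components crowd toward one point, and the concave cost rewards filling them.

\begin{example}\label{ex:ray}
Let $c=1$. Place $x_1,\dots,x_n$ on a ray from the target $0$, in order of decreasing distance, each with mass $1-\varepsilon$, where $0<n\varepsilon<1$. Optimal components stay on the ray. Just after $x_i$, their weights $f_k\in[0,1]$ add up to $i-i\varepsilon$, and $\sum f_k^\alpha$ is least exactly when the nonzero weights are $1,\dots,1,1-i\varepsilon$. No weight can decrease on the way to $0$, so exactly one multi-path achieves this for every $i$. Its source measures are
\[
(1-k\varepsilon)\delta_{x_k}+k\varepsilon\,\delta_{x_{k+1}}\quad(1\le k<n),\qquad (1-n\varepsilon)\delta_{x_n}.
\]
All components but one are saturated. After reversing orientations there are $N_2=n$ targets, and $n-1$ components split an atom in two, which no map can do. Thus the bound $N_2-1$ above is sharp.
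\end{example}

One might expect a single target to force most components to be nearly saturated in general. We will see that it does not. Call a source \emph{shared} if at least two components take mass from it. The \emph{sharing graph} is the bipartite graph whose vertices are the components and the shared sources, with an edge whenever the component takes mass from the source.

\begin{problem}\label{problem}
For finitely many sources and a single target, which loads and sharing graphs occur in a unique optimal multi-path? How many components can be necessary?
\end{problem}

Related upper bounds are known in split delivery vehicle routing. Dror and Trudeau \cite{dt} showed that cycles of split deliveries can be avoided in an optimal solution. Eshragh, Esmaeilbeigi and Middleton \cite{eem} found the largest fleet with integer loads in which no two vehicles can be combined, and noted that a routing problem need not attain this size. The main task here is the converse one, to construct Euclidean instances whose global minimizer has a prescribed structure. We place sources at rapidly decreasing scales, a device used for Steiner trees in \cite{pst,cpt}. The new ingredient is that many light sources can steer one component around the target while the others keep their directions.

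The plan of the article is as follows. After the preliminaries in \S2, we compute in \S3 the cost of adding a source close to the target. In \S4 we solve Problem \ref{problem}. By Theorem \ref{thm:main}, the only restrictions are that any two loads add up to more than $c$, and that the sharing graph is a forest with at most one unsaturated component in each tree. It follows that the bound of Xia and Sun on the number of components can be lowered by exactly one when the total mass exceeds $c$. In \S5 we show that many scales are unavoidable: if all sources lie at distances between $d$ and $D$ from the target, only $O(1+\log(D/d))$ components leave a fixed fraction of their capacity unused (Theorem \ref{thm:scales}). In \S6 we treat integer data with a fixed capacity. There the factor $2$ is replaced by $3/2$ (Theorem \ref{thm:intupper}). A self-similar example shows that neither the factor $3/2$ nor the order $\log(D/d)$ can be improved (Theorem \ref{thm:intlower}).

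\section{Preliminaries}

Throughout, $m\ge2$ and $0<\alpha<1$. An \emph{atomic measure} is a finite sum of point masses in $\R^m\setminus\{0\}$. A multi-path \emph{for} $\mu$ goes from $\mu$ to $\|\mu\|\delta_0$, and the order of its components is ignored. Dividing all masses by $c$, we take $c=1$ except in the statements of theorems and corollaries. We write $\omega(\theta)=(\cos\theta,\sin\theta,0,\dots,0)$.

\subsection{Optimal trees}
We use the following standard facts \cite{xia,book}. If $\sigma$ is atomic and $z\in\R^m$, there is an optimal path from $\sigma$ to $\|\sigma\|\delta_z$. Every such path is a finite tree with straight edges, directed toward $z$ and contained in the convex hull of $z$ and the atoms. Its vertices are the atoms, the root $z$, and branching points, of which there are fewer than there are atoms.

An edge \emph{carries} the atoms whose route to $z$ contains it, and its weight is their mass. An edge together with everything upstream of it is a \emph{branch}. A branch of an optimal tree is optimal for the measure it carries. The \emph{direction} of an edge $[y,0]$ is $y/|y|$. In competitors we allow edges to overlap or to have length zero. The sum \eqref{eq:cost} then bounds the cost from above, and does so strictly if two edges of positive weight overlap along a segment.

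Let $E(\sigma)$ be the cost of an optimal tree \emph{for} $\sigma$, meaning one with root $0$.

\begin{lemma}\label{lem:E}
On the measures supported in a fixed finite set, $E$ is nondecreasing, subadditive, continuous and strictly concave.
\end{lemma}

\begin{proof}
Subadditivity follows by adding paths. Any measure supported on the atoms of $\sigma$ can be routed along an optimal tree for $\sigma$, and the resulting weights depend on that measure linearly, monotonically and injectively. This gives monotonicity and, since $w^\alpha$ is strictly concave, strict concavity. Continuity follows from $0\le E(\sigma+a\delta_x)-E(\sigma)\le a^\alpha|x|$.
\end{proof}

The next inequality is a constant calibration; compare \cite{mm,volz}.

\begin{lemma}\label{lem:cal}
Let $T$ be a tree from $\sum a_i\delta_{x_i}$ to $0$, and let $I(e)$ index the atoms carried by $e$. If vectors $q_i$ satisfy $|\sum_{i\in I(e)}q_i|\le w(e)^\alpha$ for every edge, then $\Ma(T)\ge\sum q_i\cdot x_i$. The conclusion is strict if the hypothesis is strict for some edge.
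\end{lemma}

\begin{proof}
Write each edge as $[e^-,e^+]$. Telescoping along the routes gives
\[
\sum_iq_i\cdot x_i=\sum_e\Big(\sum_{i\in I(e)}q_i\Big)\cdot(e^--e^+).\qedhere
\]
\end{proof}

\subsection{Optimal allocations}
An \emph{allocation} of $\mu$ is a decomposition $\mu=\sum\mu_k$ into nonnegative measures with $\|\mu_k\|\le1$. Zero terms, called empty components, may be added or discarded. Its cost is $\sum E(\mu_k)$. An optimal multi-path consists of an optimal allocation and an optimal tree for each $\mu_k$. Optimal allocations exist, because $E$ is continuous and a bounded number of components suffices \cite[Lemma 3.2]{xs}.

Part (a) below is the perturbation argument of \cite[Theorem 4.1]{xs} and \cite{dt}.

\begin{proposition}\label{prop:forest}
Let $(\mu_k)$ be an optimal allocation of an atomic measure $\mu$.
\begin{itemize}
\item[(a)] Its sharing graph is a finite forest, and each tree of this forest contains at most one unsaturated component.
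\item[(b)] Every mass $\mu_k(\{x\})$ belongs to the finite set
\[
\mathcal A=\{a\in[0,1]: a\equiv\pm\mu(S)\pmod 1\text{ for some set $S$ of atoms}\},
\]
which does not depend on the positions of the atoms.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Suppose there is a cycle, or a path joining two unsaturated components. Along it, alternately add and subtract $\varepsilon$ from the masses $\mu_k(\{x\})$. For small $\varepsilon$ of either sign this gives an allocation, contradicting strict concavity. In particular, each atom is used by at most one unsaturated component, so there are finitely many components.

(b) Attach the unshared sources to the forest as leaves. If $\mu_k(\{x\})>0$, deleting the edge between $x$ and $k$ cuts a tree into two parts, one of which has no unsaturated component. The mass balance of that part gives the congruence.
\end{proof}

\begin{lemma}\label{lem:trunc}
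Let $\mu=\sum_{t=1}^nb_t\delta_{x_t}$ with all $b_t\le1$. The restriction of an optimal allocation of $\mu$ to $\{x_1,\dots,x_t\}$ costs at most $\sum_{s>t}|x_s|$ more than any allocation of $\sum_{s\le t}b_s\delta_{x_s}$.
\end{lemma}

\begin{proof}
Restriction does not increase the cost. Any allocation of the first $t$ atoms extends to $\mu$ by giving each later atom its own component.
\end{proof}

\section{Adding a source near the target}

In this section we study
\[
\Delta(\sigma;a,x):=E(\sigma+a\delta_x)-E(\sigma)
\]
as $x\to0$. For $\ell,a\ge0$ and unit vectors $u,v$, define
\[
\Phi(\ell,u;a,v):=\inf_{z\in\R^m}\big\{a^\alpha|v-z|+(\ell+a)^\alpha|z|-\ell^\alpha u\cdot z\big\}.
\]
This is the cost of joining a mass $a$ at $v$ to an edge of weight $\ell$ that arrives from far away in direction $u$. It equals $a^\alpha$ if $\ell=0$ or $a=0$. It is concave in $a$, being an infimum of concave functions. It is continuous in $u$, since for $a>0$ the expression in braces is coercive uniformly in $u$.

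\begin{lemma}\label{lem:phi}
The function $\Phi=\Phi(\ell,u;a,v)$ satisfies:
\begin{itemize}
\item[(a)] $(\ell+a)^\alpha-\ell^\alpha\le\Phi\le|(\ell+a)^\alpha v-\ell^\alpha u|$;
\item[(b)] $\Phi=a^\alpha$ if $u\cdot v\le-1/2$;
\item[(c)] $\Phi\ge\frac14|u-v|^2a^\alpha$ if $a\le\ell$.
\end{itemize}
\end{lemma}

\begin{proof}
The upper bounds in (a) and (b) come from $z=v$ and $z=0$. If $|q|\le a^\alpha$ and $|\ell^\alpha u+q|\le(\ell+a)^\alpha$, then the expression in braces is at least
\[
q\cdot(v-z)+(\ell^\alpha u+q)\cdot z-\ell^\alpha u\cdot z=q\cdot v.
\]
For (a), take $q=((\ell+a)^\alpha-\ell^\alpha)v$. For (b), take $q=a^\alpha v$, for which $|\ell^\alpha u+q|\le\max(\ell,a)^\alpha$. For (c), take $q=a^\alpha(v-u)/2$, for which $|\ell^\alpha u+q|\le\ell^\alpha$.
\end{proof}

\begin{definition}
An atomic measure $\sigma$ with ordered atoms $x_1,\dots,x_n$ is a \emph{strand} if, for every $z$ near $0$, the only optimal tree from $\sigma$ to $z$ is the polygonal line $x_1x_2\cdots x_nz$. Its \emph{tip} is $x_n$ and its \emph{direction} is $x_n/|x_n|$.
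\end{definition}

A single atom is a strand. The next lemma confines the effect of a new source to a neighborhood of the target.

\begin{lemma}\label{lem:local}
Let $\sigma\neq0$ be atomic, let $a>0$, and let $x_j,z_j\to0$. Let $T_j$ be an optimal tree from $\sigma+a\delta_{x_j}$ to $z_j$. After passing to a subsequence, there is an optimal tree $T$ for $\sigma$ with the following property. If an edge of $T$ at $0$ has direction $u$ and carries $\sigma'$, then $T_j$ has an edge $[y_j,p_j]$ carrying exactly $\sigma'$, where $p_j\to0$ and $y_j$ tends to a positive multiple of $u$. If $\sigma'$ is a strand, the corresponding branch of $T_j$ is, for large $j$, the polygonal line through the atoms of $\sigma'$ to $p_j$.
\end{lemma}

\begin{proof}
We may assume that the $T_j$ have the same labeled combinatorial type and that their vertices converge. In the limiting graph, remove the mass $a$ from its route. This changes the weights $w$ to $w'\le w$ and defines a path $T$ from $\sigma$ to $0$. Since $\limsup\Ma(T_j)\le E(\sigma)$,
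\[
E(\sigma)\le\Ma(T)\le\sum_e w'(e)^\alpha\mathcal H^1(e)\le\sum_e w(e)^\alpha\mathcal H^1(e)\le E(\sigma).
\]
Hence $T$ is optimal, the edges carrying $x_j$ shrink to points, and the other limiting edges do not overlap. The limiting route of an atom of $\sigma$ is a directed walk in $T$, so it is the route of that atom in $T$. Thus a limiting edge of positive length carries the same atoms as the part of $T$ that it covers. Take the limiting edge that covers the end of the given edge at $0$. The last assertion holds because branches are optimal.
\end{proof}

\begin{proposition}\label{prop:add}
Let $\sigma$ be atomic with mass $\ell>0$, let $a>0$, and let $|v|=1$.
\begin{itemize}
\item[(a)] If every optimal tree for $\sigma$ has a single edge at $0$, with direction in a closed set $U$, then
\[
\liminf_{r\to0^+}r^{-1}\Delta(\sigma;a,rv)\ge\min_{u\in U}\Phi(\ell,u;a,v).
\]
\item[(b)] If $\sigma$ is a strand with direction $u$, then $r^{-1}\Delta(\sigma;a,rv)\to\Phi(\ell,u;a,v)$.
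\item[(c)] If $\sigma$ is a strand with direction $u$ and
\begin{equation}\label{eq:capture}
|(\ell+a)^\alpha v-\ell^\alpha u|<a^\alpha,
\end{equation}
then $\sigma+a\delta_{rv}$ is a strand with tip $rv$ for all small $r>0$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $r_j\to0$, $x_j=r_jv$ and $|z_j|\le r_j^2$, and apply Lemma \ref{lem:local} to any optimal trees $T_j$. In all three cases $[y_j,p_j]$ carries all of $\sigma$. The vertex $p_j$ is the root, the atom $x_j$, or a branching point. So the rest of $T_j$, outside this branch, consists of the possibly degenerate segments $[x_j,p_j]$ and $[p_j,z_j]$.

(a) Take $z_j=0$ and put $u_j=y_j/|y_j|$. Redirecting the edge $[y_j,p_j]$ to $0$ turns its branch into a competitor for $E(\sigma)$. Since $|y_j-p_j|-|y_j|\ge-u_j\cdot p_j$, we get
\[
\Delta(\sigma;a,x_j)\ge a^\alpha|x_j-p_j|+(\ell+a)^\alpha|p_j|-\ell^\alpha u_j\cdot p_j\ge r_j\Phi(\ell,u_j;a,v).
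\]
The limit of $u_j$ lies in $U$.

(b) The lower bound is (a). For the upper bound, fix $z$, end the polygonal line at $rz$, and add the segments $[rv,rz]$ and $[rz,0]$.

(c) Let $y$ be the tip of $\sigma$. For large $j$, the point $p_j$ minimizes the convex function
\[
p\longmapsto a^\alpha|x_j-p|+\ell^\alpha|y-p|+(\ell+a)^\alpha|p-z_j|.
\]
The gradient of the last two terms at $x_j$ tends to $(\ell+a)^\alpha v-\ell^\alpha u$. By \eqref{eq:capture}, the only minimizer is eventually $x_j$, so $T_j$ is the required polygonal line. The sequences were arbitrary, so this holds for all small $r$ and all roots $z$ with $|z|\le r^2$.
\end{proof}

\section{Existence of optimal multi-paths with prescribed structure}

We first reduce the construction to a finite sequence of problems involving only $\Phi$.

\begin{definition}
A \emph{state} is a list of \emph{trunks} $(\ell_k,u_k)$, $1\le k\le K$, with loads $0<\ell_k\le1$ and unit directions $u_k$. Indices $k>K$ denote empty trunks, with $\ell_k=0$. A \emph{step} is a pair $(b,v)$ with $0<b\le1$ and $|v|=1$. A \emph{distribution} is a finitely supported sequence $(a_k)$ with $0\le a_k\le1-\ell_k$ and $\sum a_k=b$, taken up to a permutation of the empty trunks. Its \emph{price} is $\sum_k\Phi(\ell_k,u_k;a_k,v)$.

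The step is \emph{forced} if there is a unique cheapest distribution, and \eqref{eq:capture} holds for $(\ell_k,u_k,a_k,v)$ whenever $\ell_k,a_k>0$ in that distribution. The next state is obtained by replacing each trunk with $a_k>0$ by $(\ell_k+a_k,v)$.
\end{definition}

\begin{proposition}\label{prop:realize}
Let $(b_t,v_t)$, $1\le t\le n$, be successive forced steps from the empty state, with cheapest distributions $(a_{tk})_k$. There are radii $r_1>\dots>r_n>0$ such that $\mu=\sum_tb_t\delta_{r_tv_t}$ has a unique optimal multi-path. Its source measures are the strands $\mu_k=\sum_ta_{tk}\delta_{r_tv_t}$.
\end{proposition}

\begin{proof}
The set $\mathcal A$ of Proposition \ref{prop:forest} is determined by the $b_t$. At each step, only finitely many distributions have all entries in $\mathcal A$. Choose $\gamma\in(0,1)$ so that each of these, unless it is the cheapest distribution, exceeds the least price by at least $\gamma$.

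Choose the radii successively, with $r_t\le\gamma r_{t-1}/4$. Put $\sigma_k^t=\sum_{s<t}a_{sk}\delta_{r_sv_s}$. By Proposition \ref{prop:add}, we can take $r_t$ so small that all nonzero $\sigma_k^{t+1}$ are strands, and that
\[
r_t^{-1}\sum_k\Delta(\sigma_k^t;a_k,r_tv_t)
\]
is within $\gamma/4$ of the price of $(a_k)$, both for the cheapest distribution and for those with entries in $\mathcal A$.

Suppose an optimal allocation of $\mu$ agrees with $(\mu_k)$ on the first $t-1$ atoms. Its masses at the next atom form a distribution with entries in $\mathcal A$. If this is not the cheapest distribution, replacing it by the cheapest lowers the cost of the restriction to the first $t$ atoms by at least $\gamma r_t/2$. This contradicts Lemma \ref{lem:trunc}, since $\sum_{s>t}r_s\le\gamma r_t/3$. By induction, $(\mu_k)$ is the only optimal allocation. Each strand has only one optimal tree.
\end{proof}

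We need three kinds of forced steps. Below, ``unsaturated'' refers to nonempty trunks.

\begin{lemma}[Opening]\label{lem:open}
If $u_k\cdot v\le-1/2$ and $\ell_k+b>1$ for all $k\le K$, then $(b,v)$ is forced and creates the new trunk $(b,v)$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:phi}(b), the price is $\sum a_k^\alpha$. It is least exactly when $b$ is undivided, and only an empty trunk has room for all of $b$.
\end{proof}

\begin{lemma}[Steering]\label{lem:steer}
Let $(\ell,\omega(\theta))$ be a trunk and let $\ell<\ell'\le1$. Suppose that the closed arc traced by $\omega$ between $\theta$ and $\theta'$ contains the direction of no other unsaturated trunk. Then a sequence of forced steps, which feed only this trunk, changes it into $(\ell',\omega(\theta'))$.
\end{lemma}

\begin{proof}
Use $J$ steps of mass $b=(\ell'-\ell)/J$, with directions equally spaced along the arc. Consider one step $(b,v)$, at which the trunk is $(f,u)$. With $C$ independent of $J$,
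\begin{equation}\label{eq:small}
|(f+b)^\alpha v-f^\alpha u|\le Cb.
\end{equation}
For large $J$ this gives \eqref{eq:capture}. It also gives $\Phi(f,u;b,v)\le Cb$. By concavity, withholding a mass $s\in(0,b]$ from the trunk saves at most $Cs$. By Lemma \ref{lem:phi}(c) and subadditivity of $a^\alpha$, placing that mass on other trunks, empty or not, costs at least $\kappa s^\alpha$, with $\kappa>0$ independent of $J$. For large $J$ we have $\kappa s^\alpha>Cs$ on $(0,b]$.
\end{proof}

\begin{lemma}[Sharing]\label{lem:share}
Suppose all nonempty trunks have load at least $\rho\in(0,1)$. Let $k_0,\dots,k_j$ be distinct nonempty trunks with $u_{k_0}=v$ and
\[
\ell_{k_0}<\ell'<\ell_{k_i}<1\quad(1\le i\le j).
\]
Put $b=\ell'-\ell_{k_0}+\sum_{i=1}^j(1-\ell_{k_i})$. Assume that $4b^{1-\alpha}<\rho^3$, and that $|u_k-v|\ge\rho$ for every other unsaturated trunk. If $u_{k_1},\dots,u_{k_j}$ are sufficiently close to $v$, the remaining data being fixed, then $(b,v)$ is forced. It saturates $k_1,\dots,k_j$ and raises the load of $k_0$ to $\ell'$.
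\end{lemma}

\begin{proof}
First let all $u_{k_i}=v$. By Lemma \ref{lem:phi}(a), giving a mass $a$ to $k_i$ costs $(\ell_{k_i}+a)^\alpha-\ell_{k_i}^\alpha$, which is $\rho^{-1}$-Lipschitz in $a$. A total mass $s>0$ placed elsewhere costs at least $\rho^2s^\alpha/4>s/\rho$. The trunks $k_i$ have room for it, so a cheapest distribution uses only them. Their new loads $f_i\in[0,1]$ add up to $j+\ell'$. By strict concavity, $\sum f_i^\alpha$ is least exactly when one $f_i$ equals $\ell'$ and the others equal $1$. Since $f_i\ge\ell_{k_i}>\ell'$ for $i\ge1$, the stated distribution is the unique cheapest one.

Using several empty trunks is always dearer than combining them. So it suffices to consider the compact polytope of distributions with $a_k=0$ for $k>K+1$. The price is concave on this polytope. It therefore has a unique minimizer as long as one vertex is strictly cheaper than all other vertices. This condition and \eqref{eq:capture} hold when all $u_{k_i}=v$, and both persist under small changes of these directions.
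\end{proof}

\begin{theorem}\label{thm:main}
Let $m\ge2$, $0<\alpha<1$, $c>0$ and $L_1,\dots,L_N\in(0,c]$. Let $\mathcal G$ be a finite bipartite graph between $\{1,\dots,N\}$ and a possibly empty set of source vertices, each of degree at least two. The following are equivalent.
\begin{itemize}
\item[(1)] Some atomic measure in $\R^m$ has a unique optimal multi-path to a single target, and this multi-path has loads $L_k$ and sharing graph $\mathcal G$.
\item[(2)] $L_j+L_k>c$ for all $j\ne k$, the graph $\mathcal G$ is a forest, and each of its trees contains at most one $k$ with $L_k<c$.
\end{itemize}
When these hold, the measure can be chosen so that all components are polygonal lines in one plane.
\end{theorem}

\begin{proof}
Assume (1). If $L_j+L_k\le1$, merging these two components gives a second optimal multi-path. The rest of (2) is Proposition \ref{prop:forest}(a).

Assume (2). Root each tree of $\mathcal G$ at its vertex with $L_k<1$, or at any vertex in $\{1,\dots,N\}$ if there is none. Run a depth-first search through the forest. Relabel $1,\dots,N$ in order of first visit, and list the source vertices $g_1,\dots,g_p$ in the order in which their subtrees are completed. Give $k$ the \emph{home angle} $\theta_k=k\pi/(3N)$. Choose $\rho>0$ smaller than every $L_k/2$ and every distance between two of the $\omega(\theta_k)$. Then choose $\eta>0$ with
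\[
2\eta<\rho,\qquad 4(N\eta)^{1-\alpha}<\rho^3,\qquad L_j+L_k-3\eta>1\quad(j\ne k).
\]
We construct forced steps in three stages.

\emph{Stage 1.} For $k=1,\dots,N$ in turn, open the trunk $(L_k-2\eta,\omega(\pi))$ and steer it through the angles in $[\theta_k,\pi]$ to $(L_k-\eta,\omega(\theta_k))$. The earlier trunks have angles in $(0,\theta_k)\subset(0,\pi/3)$, so Lemmas \ref{lem:open} and \ref{lem:steer} apply.

\emph{Stage 2.} We treat $g_1,\dots,g_p$ in turn and maintain the following. Before $g_t$ is treated, the children of $g_1,\dots,g_{t-1}$ are saturated, and every other trunk is at its home angle with
\[
\frac{\eta}{2t}<L_k-\ell_k\le\eta.
\]
Let $k_0$ be the parent of $g_t$ and let $k_1<\dots<k_j$ be its children. Then $k_0<k_1$, and $L_{k_i}=1$ for $i\ge1$. Any other label between $k_0$ and $k_j$ descends either from a source child of $k_0$ visited before $g_t$, or from one of $k_1,\dots,k_j$. Its trunk is therefore already saturated.

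Consequently, for small $\varepsilon>0$, we can steer $k_1,\dots,k_j$, in this order, to the angles $\theta_{k_0}+\varepsilon,\dots,\theta_{k_0}+j\varepsilon$, each with load $1-\eta/(2t+1)$. These loads do not depend on $\varepsilon$. Put $\ell'=L_{k_0}-\eta/(2t)$. Then
\[
\ell_{k_0}<\ell'<1-\frac{\eta}{2t+1},
\]
and the mass $b$ of Lemma \ref{lem:share} is at most $N\eta$. For sufficiently small $\varepsilon$, that lemma gives a forced step which feeds exactly $k_0,\dots,k_j$. It saturates the children and leaves $k_0$ at its home angle with load $\ell'$. The stated property thus holds for $t+1$.

\emph{Stage 3.} Only the roots are now unsaturated. Raise each root $k$ to load $L_k$ by Lemma \ref{lem:steer}, without changing its direction.

The only steps that feed more than one trunk are those made for $g_1,\dots,g_p$. Proposition \ref{prop:realize} now gives (1) and the last assertion.
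\end{proof}

\begin{corollary}\label{cor:count}
Let $m\ge2$, $0<\alpha<1$ and $M>c$. Every atomic measure of mass $M$ has an optimal multi-path to $0$ with at most $\lceil2M/c\rceil-1$ components. For some planar atomic measure of mass $M$, the optimal multi-path is unique and has exactly this many components.
\end{corollary}

\begin{proof}
Merge components of an optimal multi-path until any two loads add up to more than $1$. At least two components remain, and averaging over pairs shows that their number is less than $2M$. Conversely, let $N=\lceil2M\rceil-1$. Then $1/2<M/N\le1$, so Theorem \ref{thm:main} applies with all $L_k=M/N$ and no source vertices.
\end{proof}

\begin{remark}\label{rem:rational}
If the $L_k$ are rational, we can choose $\eta$ rational, and then all masses in the construction are rational. Hence integer masses and an integer capacity can also require arbitrarily many components, each barely more than half full. The capacity then depends on the number of components. We return to this point in \S6.
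\end{remark}

\section{The range of scales of an optimal multi-path}

The preceding construction uses many scales. To show that this is necessary, we first find a heavy edge away from the target. The lemma rests on an interior cost bound, a weighted counterpart of the length bound for Steiner trees in \cite[Theorem 2]{cpt}.

\begin{lemma}\label{lem:heavy}
There is $\beta=\beta(m,\alpha)>0$ with the following property. If $\sigma\ne0$ is atomic and supported in $\{|x|\ge d\}$, then every optimal tree for $\sigma$ has an edge of weight at least $\beta\|\sigma\|$ that meets $\{|x|\ge d/2\}$.
\end{lemma}

\begin{proof}
By scaling, assume $d=\|\sigma\|=1$. For $0<r<1$, let $F(r)$ be the cost of the tree inside the ball $B_r$ centered at $0$. Let $H(r)$ be the sum of $w^\alpha$ over the points where the tree meets $\partial B_r$. For almost every $r$ we have $F'(r)\ge H(r)\ge1$.

Stop each route when it first meets $\partial B_r$. Move the stopped masses to the nearest points of an $\varepsilon$-net of this sphere with at most $C\varepsilon^{-m}$ points, and from there straight to $0$. Optimality gives $F(r)\le\varepsilon H(r)+C\varepsilon^{-m}$. Taking $\varepsilon=H(r)^{-1/(m+1)}$, we obtain $F\le C(F')^{m/(m+1)}$. Thus the nondecreasing negative function $-F^{-1/m}$ has derivative bounded below by a positive constant. Integration over $(3/4,1)$ gives $F(3/4)\le C$.

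Hence $H(r)\le4C$ for some $r\in(1/2,3/4)$. On that sphere,
\[
1\le\sum w\le H(r)\max w^{1-\alpha},
\]
which proves the claim.
\end{proof}

\begin{theorem}\label{thm:scales}
Let $\mu$ be atomic and supported in $\{d\le|x|\le D\}$, where $d>0$, and let $0<\varepsilon<1$. In every optimal multi-path for $\mu$, at most $C(1+\log(D/d))$ components have load at most $(1-\varepsilon)c$, where $C=C(m,\alpha,\varepsilon)$. In particular, the number of components satisfies
\[
N\le\frac{\|\mu\|}{(1-\varepsilon)c}+C\Big(1+\log\frac Dd\Big).
\]
\end{theorem}

\begin{proof}
Decrease $\beta$ so that $2\beta\le\varepsilon$. Consider a component with $L_k\le1-\varepsilon$. From the edge given by Lemma \ref{lem:heavy}, move upstream to a vertex $p_k$ whose outgoing weight is at least $\beta L_k$ and whose incoming weights are all smaller than $\beta L_k$. Collect incoming branches one at a time, and then if necessary part of the atom at $p_k$, to form a \emph{parcel} of mass $s_k\in[\beta L_k,2\beta L_k]$. The route $\Gamma_k$ from $p_k$ to $0$ has length at least $\max(|p_k|,d/2)$. Put
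\[
Z_k=\int_{\Gamma_k}w^{\alpha-1}\,d\mathcal H^1.
\]
This is the value at $p_k$ of Santambrogio's landscape function \cite{sant}.

Take two such components $j\ne k$, labeled so that $Z_k\le Z_j$. Since $s_j\le\varepsilon$, we may transfer the parcel of $j$ to $k$, routing it along $[p_j,p_k]$ and then along $\Gamma_k$. For $s=s_j$ we have $(w+s)^\alpha-w^\alpha\le\alpha sw^{\alpha-1}$ on $\Gamma_k$, and
\[
(w-s)^\alpha-w^\alpha\le-\alpha sw^{\alpha-1}-\tfrac12\alpha(1-\alpha)s^2L_j^{\alpha-2}
\]
on $\Gamma_j$. Optimality therefore gives
\[
0\le s^\alpha|p_j-p_k|+\alpha s(Z_k-Z_j)-\tfrac12\alpha(1-\alpha)s^2L_j^{\alpha-2}\,\mathcal H^1(\Gamma_j).
\]
It follows that
\[
|p_j-p_k|\ge\tfrac12\alpha(1-\alpha)\beta^{2-\alpha}\max(|p_j|,d/2).
\]
So the ball $B_d$, and each annulus $\{2^id\le|x|\le2^{i+1}d\}$ with $i\ge0$, contains $p_k$ for a bounded number of indices $k$. Finally, every $p_k$ lies in $\{|x|\le D\}$.
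\end{proof}

In particular, suppose that $N\ge\Lambda\|\mu\|/c$ for a fixed $\Lambda>1$. Choosing $\varepsilon$ with $(1-\varepsilon)\Lambda>1$ gives $N\le C'(1+\log(D/d))$, so $D/d$ grows at least exponentially in $N$.

\section{Case study: Integer masses}

Suppose now that the capacity is a positive integer $Q$ and that all atoms have integer masses. After normalizing to $c=1$, Proposition \ref{prop:forest}(b) shows that all masses in an optimal allocation are multiples of $1/Q$. If $Q$ is fixed, most components must then be considerably more than half full.

\begin{theorem}\label{thm:intupper}
Let $c$ and the masses of the atomic measure $\mu$ be positive integers. In every optimal multi-path for $\mu$, at most $Cc^{2m}$ components have load at most $2c/3$, where $C=C(m,\alpha)$. In particular,
\[
N\le\frac32\,\frac{\|\mu\|}{c}+Cc^{2m}.
\]
\end{theorem}

\begin{proof}
In each component with $L_k\le2/3$, choose an edge $[y_k,0]$, with weight $f_k$ and direction $u_k$. If $y_k$ is an atom of $\mu_k$, take as parcel a mass $s_k=1/Q$ of this atom. Otherwise $y_k$ is a branching point, and we take its lightest incoming branch, of mass $s_k\le1/3$. In both cases the parcel fits into any other component of load at most $2/3$.

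Suppose that two of these components have the same pair $(f,s)$, and that $|y_j|\le|y_k|$. Transfer the parcel of $j$ to $k$, routing it from $y_j$ to $|y_j|u_k$ and then to $0$. By optimality, and since $f+s\le1$,
\[
0\le s^\alpha|u_j-u_k|+(f+s)^\alpha+(f-s)^\alpha-2f^\alpha\le s^\alpha|u_j-u_k|-\alpha(1-\alpha)s^2.
\]
Thus $|u_j-u_k|\ge\alpha(1-\alpha)Q^{-2}$. Each of the at most $Q^2$ pairs $(f,s)$ therefore occurs at most $CQ^{2(m-1)}$ times.
\end{proof}

The proof suggests how to approach the load $2/3$. Each component should end with the junction of two equal branches, both too heavy to fit into another component. We build such a block from two strands, steered toward each other from opposite sides.

Fix a rational $L\in(2/3,1)$ and put $h=L/2$, so that $h>1-L$. Define $\phi\in(0,\pi/3)$ by $2\cos\phi=2^\alpha$, and set
\[
P=h^\alpha\omega(\phi),\qquad \Psi(\ell,\theta)=|P+\ell^\alpha\omega(-\theta)|-(h+\ell)^\alpha.
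\]
Then $P+h^\alpha\omega(-\phi)=L^\alpha\omega(0)$, and
\[
\Psi(h,\theta)=2h^\alpha\Big(\Big|\cos\frac{\phi+\theta}2\Big|-\cos\phi\Big).
\]
This is positive for $0\le\theta<\phi$, and is bounded above by a negative multiple of $\theta-\phi$ for $\phi\le\theta\le\pi$. Also, $\Psi$ is Lipschitz in $\ell$ near $h$. We can therefore fix a rational $h_0\in(1-L,h)$ so close to $h$ that $\Psi<0$ on the segment $\Sigma$ from $(h_0,\pi)$ to $(h,\phi)$, except at $(h,\phi)$, where it vanishes. From now on, $C$ and $\kappa$ denote positive constants that depend only on $\alpha$, $L$ and $h_0$.

Let $Q$ be a large integer such that $Qh$ and $Qh_0$ are integers. Put $a=1/Q$ and $J=Q(h-h_0)$. Let $(\ell_i,\theta_i)$, $0\le i\le J$, be the points of $\Sigma$ with $\ell_i=h_0+ia$. The block is $\nu=\sigma+\tau$. Each of $\sigma$ and $\tau$ consists of one \emph{heavy} atom of mass $h_0$ followed by $J$ \emph{light} atoms of mass $a$, at the following angles:
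\[
\begin{array}{c|c|l}
&\text{heavy atom}&\text{light atoms}\\ \hline
\sigma&\pi&\theta_1,\ \dots,\ \theta_{J-1},\ \phi\\
\tau&-\pi&-\theta_1,\ \dots,\ -\theta_{J-1},\ -\phi+a
\end{array}
\]
The radii decrease in the order listed, with $\sigma$ first. Write $\tau_i$ for the first $i+1$ atoms of $\tau$, and let $U=\{\omega(\theta):|\theta|\le\phi/2\}$.

\begin{lemma}\label{lem:block}
If $Q$ is large, and each radius is sufficiently small in terms of $Q$ and the preceding radii, then:
\begin{itemize}
\item[(a)] all initial parts of $\sigma$ and of $\tau$ are strands;
\item[(b)] $E(\sigma+\tau_i)=E(\sigma)+E(\tau_i)$ for $0\le i<J$;
\item[(c)] $E(\nu)<E(\sigma)+E(\tau)$, and every optimal tree for $\nu$ has a single edge at $0$, with direction in $U$.
\end{itemize}
\end{lemma}

\begin{proof}
Each light atom satisfies \eqref{eq:small} with $b=a$. So (a) follows from Proposition \ref{prop:add}(c).

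For (b), we prove by induction that the only optimal tree for $\sigma+\tau_i$ consists of the two polygonal lines. Let $y_1$ be the tip of $\sigma$. For $i=0$, Lemma \ref{lem:local} reduces the problem to the two atoms of $h\delta_{y_1}+\tau_0$. Apply Lemma \ref{lem:cal} with the vectors $P$ and $h_0^\alpha\omega(-\pi)$. Since $\Psi(h_0,\pi)<0$, a tree with an edge carrying both atoms costs more than the two segments to $0$.

Now let $1\le i\le J$. Let $y_2$ be the tip of $\tau_{i-1}$ and let $x=rv$ be the next atom. Put $\ell=\ell_{i-1}$ and $R=\ell^\alpha\omega(-\theta_{i-1})$. By Lemma \ref{lem:local} and the induction hypothesis, for small $r$ every optimal tree for $\sigma+\tau_i$ follows the two polygonal lines up to $y_1$ and $y_2$. It continues with an optimal tree $S$ for
\[
h\delta_{y_1}+\ell\delta_{y_2}+a\delta_x.
\]
In $S$, the points $y_1,y_2$ are leaves, and the other ends of their edges tend to $0$ with $r$. Number these atoms $1,2,3$, and call the set carried by an edge its \emph{type}. The competitor $S_0$ formed by the lines $y_10$ and $y_2x0$ has cost
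\begin{equation}\label{eq:S0}
h^\alpha|y_1|+\ell^\alpha|y_2-x|+(\ell+a)^\alpha r\le h^\alpha|y_1|+\ell^\alpha|y_2|+Car
\end{equation}
for small $r$, by \eqref{eq:small}.

We first exclude the type $\{1,3\}$. As $(\ell,\theta)$ ranges over $\Sigma$, with $R=\ell^\alpha\omega(-\theta)$, the vector $P+R$ is never a nonnegative multiple of $R$. Indeed, $P$ and $R$ never have the same direction, and where they are opposite we have $|R|<|P|$. By compactness there is thus a unit vector $n$, depending on the point of $\Sigma$, with
\[
n\cdot R\ge\kappa,\qquad n\cdot(P+R)\le-\kappa,
\]
and hence also $n\cdot P\le-\kappa$. Take $q_1=P$, $q_2=R$ and $q_3=a^\alpha n$. For large $Q$,
\[
|q_1+q_3|\le h^\alpha,\qquad |q_1+q_2+q_3|\le|P+R|\le(h+\ell)^\alpha,\qquad n\cdot v\ge\kappa/2.
\]
A tree with an edge of type $\{1,3\}$ has no edge of type $\{1,2\}$ or $\{2,3\}$. By Lemma \ref{lem:cal}, its cost is at least $h^\alpha|y_1|+\ell^\alpha|y_2|+\kappa a^\alpha r/2$. For large $Q$ this exceeds \eqref{eq:S0}.

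Next take
\[
q_1=P,\qquad q_2=\ell^\alpha\frac{y_2-x}{|y_2-x|},\qquad q_3=(\ell+a)^\alpha v-q_2.
\]
Then $q_1\cdot y_1+q_2\cdot y_2+q_3\cdot x$ is the cost of $S_0$. The hypothesis of Lemma \ref{lem:cal} holds with equality for the types $\{1\}$, $\{2\}$ and $\{2,3\}$. For small $r$, it is strict for $\{3\}$ by \eqref{eq:small}, and for $\{1,2\}$ because $\Psi(\ell_{i-1},\theta_{i-1})<0$. If $i<J$, it is also strict for $\{1,2,3\}$, because $\Psi(\ell_i,\theta_i)<0$. In that case only the first three types occur in $S$, so $S=S_0$. This proves (b).

Finally let $i=J$. Since $\Psi(h,\phi-a)>0$, we lower the cost by ending both polygonal lines at a small positive multiple of $P+h^\alpha\omega(a-\phi)$ and joining that point to $0$. Hence $E(\nu)<E(\sigma)+E(\tau)$, and $S$ is cheaper than $S_0$. By the preceding paragraph, $S$ has an edge of type $\{1,2,3\}$. So it has a single edge at $0$, with some direction $u$. Translate all vertices of $S$ except $y_1,y_2,0$ by a small vector $\xi$, and join $x$ to $x+\xi$ at cost $a^\alpha|\xi|$. The first variation gives
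\[
|L^\alpha u-P-R|\le a^\alpha+o(1)\qquad(r\to0).
\]
Since $P+R\to L^\alpha\omega(0)$ as $Q\to\infty$, we get $u\in U$ for large $Q$ and small $r$.
\end{proof}

\begin{theorem}\label{thm:intlower}
Let $m\ge2$ and $0<\alpha<1$, and let $L\in(2/3,1)$ be rational. There are a positive integer $c$, a planar atomic measure $\nu$ with integer masses and $\|\nu\|=Lc$, and $\lambda\in(0,1)$ with the following property. Let $\nu_j$ be the image of $\nu$ under $x\mapsto\lambda^jx$. For every $N$, each optimal multi-path for
\[
\mu=\nu_0+\dots+\nu_{N-1}
\]
has exactly $N=\|\mu\|/(Lc)$ components, with source measures $\nu_0,\dots,\nu_{N-1}$.
\end{theorem}

\begin{proof}
We use the block above, and multiply all masses by $c=Q$ at the end. For small $\lambda$, ordering the atoms of $\mu$ by decreasing radius lists the copies $\nu_j$ one after another. We claim that the restriction of an optimal allocation to any initial part of this list has two properties:
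\begin{itemize}
\item[(i)] each completed copy of $\nu$ is a component by itself;
\item[(ii)] in the current copy, the listed part of $\sigma$ lies in one component, and so does the listed part of $\tau$. These two components may coincide.
\end{itemize}

Assume this holds before the atom $x=rv$. We first compare the ways of allocating $x$ using the limiting bounds of Proposition \ref{prop:add}, with costs measured in units of $r$. For a completed copy, part (a) of that proposition applies by Lemma \ref{lem:block}(c).

Suppose $x$ is heavy. Each nonempty component is a completed copy or the current $\sigma$, so its direction has angle in $[-\phi,\phi]$. By Lemma \ref{lem:phi}(b), a piece of mass $s$ costs at least $s^\alpha$ wherever it goes. All pieces are multiples of $a$. Hence dividing the atom costs at least
\[
\gamma_1=a^\alpha+(h_0-a)^\alpha-h_0^\alpha
\]
more than giving it a new component. The undivided atom cannot join a completed copy, since $L+h_0>1$.

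Suppose $x$ is light. Then it is undivided. Giving it to the component of the preceding atom costs at most $Ca$, by \eqref{eq:small}. This remains true if that component is $\sigma+\tau_i$, because Lemma \ref{lem:block}(b) and subadditivity give
\[
\Delta(\sigma+\tau_i;a,x)\le\Delta(\tau_i;a,x).
\]
Any other component is empty, is a completed copy, or is $\sigma$ while $x$ belongs to $\tau$. In the last two cases its direction is bounded away from $v$, uniformly for large $Q$. By Lemma \ref{lem:phi}(c), any other choice therefore costs at least $\gamma_2=\kappa a^\alpha-Ca$ more.

We now fix the parameters so that these comparisons hold for the actual costs. First take $Q$ large enough for Lemma \ref{lem:block} and for $\gamma:=\min(\gamma_1,\gamma_2,1)$ to be positive. Next choose the radii of $\nu$ successively, so that Lemma \ref{lem:block} holds, consecutive radii have ratio at most $\gamma/4$, and each of the finitely many limiting bounds used for a strand has error at most $\gamma/(4Q)$. Finally choose $\lambda$ so small that the same ratio bound holds between copies, the same error bound holds for completed copies, and
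\begin{equation}\label{eq:tail}
\frac{\lambda}{1-\lambda}\sum_{y\in\operatorname{spt}\nu}|y|<E(\sigma)+E(\tau)-E(\nu).
\end{equation}
This choice is independent of $N$. Indeed, by scaling, the bounds for completed copies concern only $\Delta(\nu;s,\lambda^jy)$, with $j\ge1$, $y\in\operatorname{spt}\nu$, and finitely many values of $s$.

An atom has at most $Q$ pieces. So a division of a heavy atom, or a wrong choice for a light atom, can be corrected with a saving of at least $\gamma r/2$ in the restricted allocation. The later radii add up to at most $\gamma r/3$, so Lemma \ref{lem:trunc} rules these out. This preserves (i) and (ii) within a copy. When $\nu_j$ is completed, its two strands must lie in the same component. Otherwise merging them would save $\lambda^j(E(\sigma)+E(\tau)-E(\nu))$, contradicting Lemma \ref{lem:trunc} and \eqref{eq:tail}. This completes the induction.
\end{proof}

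\begin{remark}
Letting $L$ decrease to $2/3$ shows that the factor $3/2$ in Theorem \ref{thm:intupper} cannot be lowered, whatever additive term depending on $m$, $\alpha$ and $c$ is allowed. By Remark \ref{rem:rational}, the additive term must depend on $c$. The measures of Theorem \ref{thm:intlower} satisfy $\log(D/d)=O(N)$, so the logarithm in Theorem \ref{thm:scales} has the right order for every $\varepsilon<1/3$. We have not estimated the radii in Theorem \ref{thm:main}, and we do not know whether an exponential ratio $D/d$ suffices for loads between $c/2$ and $2c/3$.
\end{remark}

\end{document}
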